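# HOW FAR CAN DE-BIASING GO? OPTIMAL RATES FOR STATELESS ROUNDING IN LINEARIZED DEEP DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic rounding of activations lets the quantization noise of a diffusion model average out: to first order, the error after $T$ steps decays as $T^{-1/2}$. Correlated rounding can do much better for a single quantizer, at no cost in activation memory. In this work, we determine how much of that gain survives $L$ consecutive quantized layers. We consider stateless, entrywise rounding to a uniform grid, chosen independently of the weights and data. The error is measured in the worst case over linearized denoisers of any width, with layer gain at most $1/2$ and Lipschitz dependence on time. For dithered rounding, the optimal exponent of $T$ is $\frac12+\frac{1}{3\cdot 2^L-2}$, with bounds that match up to absolute constants. For general rules and fixed $L\ge2$, the optimal exponent is strictly larger, $\frac12+\frac1{2^L+2}$, and is attained by a rule that is not monotone. From depth $1+\log_2\log_2T$ onward, independent stochastic rounding is optimal in this class up to an absolute constant.

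## 1 INTRODUCTION

A diffusion model evaluates the same large network many times to produce one image. Quantization makes each evaluation cheaper, and the repetition gives rounding errors from different steps a chance to cancel.

The paper *De-biasing Diffusion* (Anonymous; henceforth DD) exploits this opportunity. Its authors apply stochastic rounding (SR) at inference, and obtain images closer to those of the full-precision model. Their method needs no calibration data and stores no activations between steps, which matters because peak memory is one of their main concerns. Their analysis compares SR with round-to-nearest (R2N). It leaves open whether another method, under the same restrictions, would converge faster.

There is good reason to expect one. Activations change little between steps, and rounding a fixed number $T$ times with evenly spread thresholds gives an average error of order $1/T$. A deep network, however, rounds its signal again in every layer. A perturbation of size $\sigma$ flips a fraction of about $\sigma$ of the rounding decisions, and so leaves the layer with norm about $\sqrt\sigma$. After a few layers, consecutive steps may no longer look alike.

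In this work, we turn this observation into matching upper and lower bounds, in a linearized model based on DD's analysis. We find the optimal rate for dithered rounding at every depth. We then construct a non-monotone rule that beats every dither by a power of $T$ at each fixed depth $L\ge2$, and prove that its exponent is optimal. Finally, we show that beyond depth about $\log_2\log_2T$, no stateless, entrywise rule chosen independently of the network improves the worst-case error of SR by more than a constant factor.

## 2 RELATED WORKS

In DD (Appendix H), the sampling error is expanded into a weighted sum of per-step quantization errors, and the Taylor remainder is dropped. Under further assumptions on the correlations of R2N errors, the authors show that the probability of SR losing to R2N decays exponentially in $T$. We study the same first-order sum, but optimize over the rounding scheme.

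Wu (2021) introduced dither computing, which represents a fixed number by $T$ bits with optimal mean square error $\Theta(T^{-2})$. Khilar (2026) applied a golden-ratio dither to recurrent state caches, and bounded its error for a single accumulator with constant increments. Neither analysis follows the noise through a stack of quantized layers.

The closest work is Suresh et al. (2022), on distributed mean estimation. There, the authors assign stratified thresholds by a random permutation, and prove upper and lower bounds in terms of the spread of the inputs. Their setting has one quantization stage, and both of our constructions reuse their permutation device. Our one-layer exponent, $3/4$, is also familiar from planar discrepancy theory (Beck, 1987). Our contribution concerns $L\ge2$.

The sensitivity of wide quantized networks to small changes of input is known from mean-field theory (Blumenfeld et al., 2019). Distances between pairs of inputs do not by themselves rule out cancellation among $T$ errors, so we track a whole $T\times T$ covariance matrix. We use a matrix form of the variance bound of Cacoullos (1982), and small random perturbations of the input in the spirit of Bakhvalov (1959).

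Error feedback offers another route to cancellation (O'Connor & Welling, 2017; Gao et al., 2025). It stores information about every activation between steps, and so lies outside the class studied here.

## 3 PRELIMINARIES

### 3.1 ROUNDING SCHEMES

We measure activations in units of the grid spacing. A *rule* is a measurable function $Q:\mathbb R\to\mathbb Z$ with $Q(x)\in\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ and $Q(x+1)=Q(x)+1$. Since $Q(x)-x$ is periodic, a uniform $b\in[0,1)$ satisfies

$$\mathbb E_b\,[Q(b+y)-Q(b+y')]=y-y'.\tag{1}$$

A *scheme* draws one rule for each step, layer and coordinate. The rules may have any joint distribution, which may depend on the widths and on the parameters $T,L,N$ below, but not on the weights or activations. They need not be unbiased.

A scheme is *dithered* if all its rules have the form $\lfloor x+u\rfloor$ with $u\in[0,1)$. Examples include R2N ($u=1/2$), SR (independent uniform $u$), and antithetic, stratified or low-discrepancy thresholds.

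### 3.2 QUANTIZED DENOISERS

As in DD, norms are normalized: $\|v\|^2=\frac1n\sum_iv_i^2$ on $\mathbb R^n$. Matrices carry the induced norm, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$.

Fix integers $T,L\ge1$ and a number $1\le N\le T$. An *instance* consists of full-precision activations $a_t^\ell\in\mathbb R^{n_\ell}$ and layer Jacobians $W_t^\ell$, for steps $t\le T$ and layers $\ell\le L$. The widths $n_\ell$ are arbitrary. We make three assumptions.

**Assumption 1.** *The noise propagates linearly around the full-precision trajectory. With rules applied entrywise,*

$$x_t^1=a_t^1,\qquad q_t^\ell=Q_t^\ell(x_t^\ell),\qquad x_t^{\ell+1}=a_t^{\ell+1}+W_t^{\ell+1}(q_t^\ell-a_t^\ell).$$

**Assumption 2.** *The gains satisfy $\|W_t^\ell\|\le1/2$.*

**Assumption 3.** *Both $\|a_s^\ell-a_t^\ell\|$ and $\|W_s^\ell-W_t^\ell\|$ are at most $|s-t|/N$.*

Assumption 1 describes the small-noise regime in which SR is unbiased. Assumption 2 keeps the noise of a single step bounded at every depth: by induction,

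$$\|x_t^\ell-a_t^\ell\|\le1,\qquad\|q_t^\ell-a_t^\ell\|\le2.\tag{2}$$

Relaxing it would preserve all our lower bounds. In Assumption 3, activations need at least $N$ steps to move by one grid cell. When a fixed Lipschitz trajectory is sampled more finely, $N$ grows in proportion to $T$. The exponents in the abstract refer to $N=T$.

### 3.3 ERROR MEASUREMENTS

The output noise is $z_t=q_t^L-a_t^L$. Writing a bar for the average over steps, we define

$$\mathcal R_{\rm all}=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \|\bar z\|_{L^2},\qquad \bar z=\frac1T\sum_{t=1}^Tz_t.$$

We define $\mathcal R_{\rm dith}$ in the same way, using dithered schemes only.

For SR, the contributions of different steps and layers are orthogonal, and each rounding error has variance at most $1/4$. Its worst-case error is therefore at most $1/\sqrt{3T}$. It is at least $1/(2\sqrt T)$, as zero Jacobians and half-integer activations show.

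The first-order error in DD's Eq. (14) has the form $\frac1T\sum_t\Gamma_tz_t$, where $\Gamma_t$ collects the step size and the subsequent sampler Jacobians. Our upper bounds hold for every partial sum $\frac1T\sum_{t\le T'}z_t$. By summation by parts, they also hold for the weighted sum, after multiplication by $\|\Gamma_T\|+\sum_{t<T}\|\Gamma_{t+1}-\Gamma_t\|$.

Our lower bounds involve no approximation. Their instances are affine networks with fixed weights, driven by a time embedding $a_t^1$ alone. For such a denoiser, $\|\bar z\|$ is exactly the distance between the outputs of the quantized and full-precision Euler samplers with step size $1/T$.

## 4 CANCELLING QUANTIZATION NOISE

### 4.1 THE EFFECT OF DEPTH ON DITHERED ROUNDING

**Theorem 1.** *Under Assumptions 1–3, let $\eta=N^{-1/(3\cdot2^{L-1}-1)}$. Then*

$$\frac1{40}\sqrt{\frac\eta T}\ \le\ \mathcal R_{\rm dith}\ \le\ 31\sqrt{\frac\eta T}.$$

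The upper bound uses one dither per layer and step. Put $m=\lfloor1/\eta\rfloor$, and divide the cube $[0,1)^L$ of dithers into $M=m^{2^L-1}$ boxes, with side $m^{-2^{L-\ell}}$ in direction $\ell$. In each block of $M$ steps, visit the boxes in random order and draw a uniform point from each. Early layers need the finest resolution, because their perturbations pass through the most square roots.

The lower bound rests on monotonicity. Suppose the input of a layer contains a small Gaussian component that is nonnegatively correlated across steps. Monotone rules amplify this component without reversing the sign of its correlations. At the output, it cannot cancel.

### 4.2 DIGIT-SERIAL ROUNDING

This obstruction suggests giving up monotonicity. Draw independent thresholds $\vartheta_j$, uniform on $[\frac13,\frac23]$. Starting from $y_0=x-\lfloor x\rfloor$, compute

$$\delta_j(x)=\mathbf 1\{y_{j-1}\ge\vartheta_j\},\qquad y_j=\tfrac12\big(3y_{j-1}-\delta_j(x)\big).$$

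The remainders stay in $[0,1]$, so $y_0=\sum_{j\ge1}\frac13(\frac23)^{j-1}\delta_j(x)$. We round according to one randomly selected digit:

$$Q^{(j)}(x)=\lfloor x\rfloor+\delta_j(x),\qquad \Pr(j=i)=\tfrac13\left(\tfrac23\right)^{i-1}.\tag{3}$$

This is unbiased for every choice of thresholds. The expansion is a beta-encoder (Daubechies et al., 2006), and selecting digits according to their weights is an old idea in stochastic computing (Gupta & Kumaresan, 1988).

The benefit is that about $\log T$ different rules account for almost all the probability. Many steps can therefore share *identical* rules in the early layers, while cancelling errors in the later ones. The random thresholds keep the digits stable as the activations drift.

**Theorem 2.** *Under Assumptions 1–3, let $L\ge2$, $\theta=N^{-1/(2^{L-1}+1)}$ and $\kappa=\lceil\log_{3/2}(2T)\rceil$. For an absolute constant $c>0$,*

$$c\,\kappa^{-3/4}\sqrt{\frac\theta T}\ \le\ \mathcal R_{\rm all}\ \le\ 25\,\kappa^{L/2}\sqrt{\frac\theta T}.$$

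*The upper bound is attained by Eq. (3) with stratified digit indices.*

Table 1: Exponent $e$ of the worst-case error $T^{-e+o(1)}$, for $N=T$.

| Scheme | $L=2$ | $L=3$ | $L=4$ | Fixed $L\ge2$ |
|---|---|---|---|---|
| SR | 1/2 | 1/2 | 1/2 | $\frac12$ |
| Best dithered scheme | 3/5 | 6/11 | 12/23 | $\frac12+\frac1{3\cdot2^L-2}$ |
| Best scheme | 2/3 | 3/5 | 5/9 | $\frac12+\frac1{2^L+2}$ |

### 4.3 OPTIMALITY OF STOCHASTIC ROUNDING

For deep networks, the logarithms in Theorem 2 are more important than the exponent. Our last bound has no logarithmic loss.

**Theorem 3.** *Under Assumptions 1–3,*

$$\mathcal R_{\rm all}\ge\frac{N^{-1/2^L}}{40\sqrt T}.$$

*In particular, if $2^{L-1}\ge\log_2N$, every scheme has worst-case error at least $1/(57\sqrt T)$, while SR has error at most $1/\sqrt{3T}$.*

Four layers meet this condition for all the step counts in DD's main experiment ($T\le200$).

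The threshold is sharp up to an additive constant. If $L\le\log_2\log_2N-k$, then $\eta\le2^{-2^{k-1}}$, and Theorem 1 improves on SR by a factor that diverges with $k$.

The lower bounds in Theorems 1 and 3 hold for typical networks with independent Gaussian weights and width polynomial in $T$ and $L$. We prove them in Appendix A. Appendix B proves the lower bound in Theorem 2, and Appendix C proves both upper bounds.

## 5 CONCLUSION

In this work, we have determined how far the convergence rate behind DD's activation rounding can be improved in the linearized model. Shallow networks allow a polynomial gain, and the best gain requires non-monotone rules. Each additional layer roughly halves the gain in the exponent. In deep networks, a better worst-case rate requires something that SR does without, such as memory across steps, joint rounding of coordinates, or knowledge of the weights.

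## A NOISE AMPLIFICATION IN GAUSSIAN NETWORKS

We write $\succeq$ for the positive semidefinite (PSD) order and $\circ$ for the entrywise product.

### A.1 A SINGLE LAYER

**Lemma 1.** *Let $\Sigma\succeq P\succeq0$ be $T\times T$ matrices with $P_{tt}=s_t^2$, $s_t>0$. Let $G\sim\mathcal N(0,\Sigma)$, let $b$ be independent and uniform on $[0,1)$, and put $d_t=Q_t(b+G_t)-b$ for fixed rules $Q_t$. Suppose that the rules are dithered, or that $P$ is diagonal. Then*

$$\mathbb E[dd^\top]\succeq P\circ H$$

*for a PSD matrix $H$ with nonnegative entries and $H_{tt}\ge1/(2\sqrt\pi s_t)$.*

*Proof.* Write $G=G'+\zeta$, with $\zeta\sim\mathcal N(0,P)$ independent of $(b,G')$. Each $Z_t=b+G'_t$ is uniform modulo one, and $\mathbb E[dd^\top]\succeq\mathbb E\operatorname{Cov}(d\mid b,G')$.

Suppose first that $Q_t(x)=\lfloor x+u_t\rfloor$. Let $\varphi_t$ be the density of $\zeta_t$. The derivative of $x\mapsto\mathbb EQ_t(x+\zeta_t)$ is

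$$h_t(x)=\sum_{k\in\mathbb Z}\varphi_t(k-x-u_t)\ge0.$$

Gaussian integration by parts and $\mathbb E[\zeta_s\mid\zeta_t]=P_{st}\zeta_t/P_{tt}$ give $\mathbb E[\zeta_sQ_t(x+\zeta_t)]=P_{st}h_t(x)$. Given $(b,G')$, the residual $d_t-h_t(Z_t)\zeta_t$ is therefore uncorrelated with all of $\zeta$. Hence

$$\operatorname{Cov}(d\mid b,G')\succeq\big(P_{st}\,h_s(Z_s)h_t(Z_t)\big)_{s,t}.$$

Take $H_{st}=\mathbb E[h_s(Z_s)h_t(Z_t)]$. Then $H_{tt}=\int_0^1h_t^2\ge\int_{\mathbb R}\varphi_t^2=1/(2\sqrt\pi s_t)$.

If $P$ is diagonal, the $d_t$ are conditionally independent. Let $\zeta'$ be an independent copy of $\zeta$. The square of an integer is at least its absolute value, so Eq. (1) gives

$$\mathbb E\operatorname{Var}(d_t\mid b,G')=\tfrac12\mathbb E\big(Q_t(Z_t+\zeta_t)-Q_t(Z_t+\zeta'_t)\big)^2\ge\tfrac12\mathbb E|\zeta_t-\zeta'_t|=\frac{s_t}{\sqrt\pi}.$$

Take $H$ diagonal, with $H_{tt}=1/(\sqrt\pi s_t)$. ∎

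Call a PSD matrix $P$ *$\beta$-aligned* if $P_{st}\ge-\beta\sqrt{P_{ss}P_{tt}}$ for all $s,t$. Entrywise multiplication by a PSD matrix $H$ with nonnegative entries preserves this property, by the Schur product theorem and $H_{st}\le\sqrt{H_{ss}H_{tt}}$. The next lemma handles the fluctuations caused by finite width.

**Lemma 2.** *Let $K\succeq0$ and $K+\varepsilon I\succeq R$, where $R$ is $\beta$-aligned, $R_{tt}\ge\varepsilon/\lambda^2>0$, and $0<\lambda<1$. Then $K\succeq R'$ for a $(\beta+4\lambda)$-aligned $R'$ with $R'_{tt}\ge(1-\lambda)^2R_{tt}$. If $R$ is diagonal, $R'$ can be taken diagonal.*

*Proof.* In the diagonal case, take $R'=R-\varepsilon I$. Otherwise put $A=(K+\varepsilon I)^{1/2}$ and $C=A^{-1}RA^{-1}\preceq I$, and take $R'=K^{1/2}CK^{1/2}\preceq K$.

The matrices $R$ and $R'$ are the Euclidean Gram matrices of the columns of $C^{1/2}A$ and $C^{1/2}K^{1/2}$. Their $t$-th columns differ by at most $\sqrt\varepsilon\le\lambda\sqrt{R_{tt}}$, which gives the diagonal bound. The corresponding unit vectors differ by at most $2\lambda$, so their inner products change by at most $4\lambda$. ∎

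### A.2 THE RANDOM INSTANCE

Let $\rho=\eta$ for Theorem 1, and $\rho=N^{-1/2^{L-1}}$ for Theorem 3. Put

$$\sigma_\ell=\rho^{2^{L-\ell}}/144,\qquad\text{so that}\qquad\sigma_{\ell+1}^2=\sigma_\ell/144,\quad\sigma_\ell\ge\sigma_1\ge\frac1{144T}.$$

All layers have width $n$. Independently draw biases $b^\ell$ uniform on $[0,1)^n$, matrices $W^\ell$ with i.i.d. $\mathcal N(0,\frac1{36n})$ entries, and $Y_1,\dots,Y_T\in\mathbb R^n$ whose coordinate processes are i.i.d. $\mathcal N(0,P^1)$. Here

$$P^1_{st}=\sigma_1^2\exp\!\Big(-\frac{(s-t)^2}{(2\sigma_1N)^2}\Big)\ \text{ for Theorem 1},\qquad P^1=\sigma_1^2I\ \text{ for Theorem 3}.$$

Both matrices are $0$-aligned. Set $W_t^\ell=W^\ell$ and $a_t^\ell=b^\ell+W^\ell\cdots W^2Y_t$. With $d_t^\ell=q_t^\ell-b^\ell$, the quantized network becomes

$$x_t^1=b^1+Y_t,\qquad x_t^{\ell+1}=b^{\ell+1}+W^{\ell+1}d_t^\ell,\qquad\bar z=\bar d^{\,L}-W^L\cdots W^2\bar Y.\tag{4}$$

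In both cases,

$$\mathbb E\|Y_s-Y_t\|^2\le\frac{(s-t)^2}{2N^2},\qquad\mathbb E\|\bar Y\|^2\le\frac{\rho}{2\cdot10^4\,T}.\tag{5}$$

This is immediate for diagonal $P^1$. For the other choice, the first bound follows from $1-e^{-y}\le y$. The second follows from $\mathbb E\|\bar Y\|^2\le(\sigma_1^2+2\sqrt\pi\,\sigma_1^3N)/T$, since $\sigma_1^2\le\eta/144^2$ and $\sigma_1^3N=\eta/144^3$. This last identity is what determines the exponent in Theorem 1.

### A.3 PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 3

Fix a realization of the rules, dithered in the case of Theorem 1. Let $K^\ell_{st}=\frac1n\sum_id^\ell_{s,i}d^\ell_{t,i}$, and let $\widehat K^\ell$ be its expectation given the earlier layers. Given those layers, the coordinates of layer $\ell$ are independent and have the form in Lemma 1. Their covariance is $\Sigma=P^1$ for $\ell=1$, and $\Sigma=K^{\ell-1}/36$ otherwise.

Put $\lambda=1/(20LT)$ and $\varepsilon=\lambda^2\sigma_1/4$. Consider the following events.

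1. Each of $\|Y_t\|^2$, $\|Y_s-Y_t\|^2$ and $\|\bar Y\|^2$ is at most twice its mean.
2. Every $\|W^\ell\|\le1/2$.
3. Every $K^\ell+\varepsilon I\succeq\widehat K^\ell$.

The first fails with probability $O(T^2/n)$, by Chebyshev's inequality. The second fails with probability at most $Le^{-n/2}$: the norm of an $n\times n$ standard Gaussian matrix exceeds $3\sqrt n$ with probability at most $e^{-n/2}$ (Davidson & Szarek, 2001).

For the third, suppose the first two hold up to layer $\ell-1$. Then $\|d_t^{\ell-1}\|\le2$ by Eq. (4), so the coordinates of $d_t^\ell$ have conditional fourth moments bounded by an absolute constant. The same moment bound holds for $\ell=1$. Markov's inequality for the squared Frobenius norm of $K^\ell-\widehat K^\ell$ bounds the failure probability by $O(T^2/(n\varepsilon^2))$ per layer.

Thus all three events hold with probability at least $0.9$ when $n\ge CL^5T^8$, for an absolute constant $C$ and any fixed rules. On these events, Assumptions 2 and 3 hold.

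We claim that $K^\ell\succeq R^\ell$ for a $4\lambda\ell$-aligned matrix with $R^\ell_{tt}\ge\sigma_\ell/4$, which is diagonal in the case of Theorem 3. Proceed by induction, writing $P^\ell=R^{\ell-1}/36$ for $\ell\ge2$. Then $\Sigma\succeq P^\ell$ and $P^\ell_{tt}\ge\sigma_\ell^2$. Applying Lemma 1 to each coordinate and averaging gives

$$K^\ell+\varepsilon I\succeq\widehat K^\ell\succeq P^\ell\circ H.$$

The last matrix is $4\lambda(\ell-1)$-aligned, with diagonal at least $\sigma_\ell/(2\sqrt\pi)\ge\varepsilon/\lambda^2$. Lemma 2 proves the claim, because $(1-\lambda)^2/(2\sqrt\pi)\ge1/4$.

At the last layer, alignment and the Cauchy–Schwarz inequality give

$$T^2\|\bar d^{\,L}\|^2\ge\sum_{s,t}R^L_{st}\ge(1-4\lambda LT)\operatorname{tr}R^L\ge\frac{T\rho}{720}.$$

By Eqs. (4) and (5),

$$\|\bar z\|\ge\Big(\frac1{\sqrt{720}}-\frac1{100}\Big)\sqrt{\frac\rho T}\ge\frac1{37}\sqrt{\frac\rho T}.$$

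Finally, average over the rules and exchange the two expectations. Some valid instance has $\mathbb E\|\bar z\|^2\ge0.9\rho/(37^2T)\ge\rho/(40^2T)$. ∎

## B THE LOWER BOUND FOR ARBITRARY RULES

Again we fix the rules and draw a random instance. The first $L-1$ layers will separate distant steps. The last layer will prevent separated steps from cancelling each other's errors.

### B.1 SEPARATING DISTANT STEPS

**Lemma 3.** *Let $Q,Q'$ be rules, $b$ uniform on $[0,1)$, and $\Delta\sim\mathcal N(0,\sigma^2)$ independent of $b$. Then $\Pr(Q(b)\ne Q'(b+\Delta))\ge\min(1,\sigma)/10$.*

*Proof.* By symmetry and a union bound, twice this probability is at least $\Pr(Q'(b+\Delta)\ne Q'(b-\Delta))$. Given $\Delta$, the difference of these two values has mean $2\Delta$ and absolute value at most $2|\Delta|+2$. It is therefore nonzero with probability at least $|\Delta|/(|\Delta|+1)$. With probability above $0.6$ we have $|\Delta|\ge\sigma/2$, and then this ratio is at least $\min(1,\sigma)/3$. ∎

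Build layers $1,\dots,L-1$ as in Appendix A.2, but with $Y_t=gt/(2N)$ and $g\sim\mathcal N(0,I_n)$. Call steps $s,t$ *distant* if $|s-t|\ge1/\theta$. This implies $|s-t|/N\ge\theta^{2^{L-1}}$. Put $\alpha_\ell=\theta^{2^{L-\ell}}/72^2$.

Given $G$, the event $Q_s(b+G_s)\ne Q_t(b+G_t)$ is periodic in $b$, so Lemma 3 applies with $\Delta=G_t-G_s$. Hence a distant pair differs in an expected fraction of at least $1.2\,\alpha_1$ of the coordinates of $q^1$. If it differs in a fraction at least $\alpha_\ell$ of $q^\ell$, then $\operatorname{Var}\Delta\ge\alpha_\ell/36$ in the next layer. The expected fraction there is at least $\sqrt{\alpha_\ell}/60=1.2\,\alpha_{\ell+1}$.

The coordinates are conditionally independent. By Chebyshev's inequality we can fix $n$, independently of the rules, so that the following event $\mathcal E$ has probability at least $1/2$: the first $L-1$ layers satisfy Assumptions 2 and 3, and every distant pair differs in a fraction at least $\theta^2/72^2$ of $q^{L-1}$.

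### B.2 THE LAST LAYER

Let $J$ be the least power of two with $J\ge72\,\theta^{-1}\sqrt{\ln(2T^2)}$, and put $\Lambda=1+\log_2J$.

Let $\psi(y)=\sqrt2\cos(\pi y)\mathbf 1\{|y|\le\frac12\}$, and let $\xi$ have density $|\widehat\psi|^2$, with Fourier kernel $e^{-2\pi i\xi y}$. This variable is symmetric and has variance $\int(\psi')^2/(4\pi^2)=1/4$. Moreover,

$$\mathbb Ee^{2\pi iy\xi}=(\psi*\psi)(y)=0\qquad\text{for }|y|\ge1.\tag{6}$$

Draw the rows $w$ of $W^L$ independently. For each row, draw $J^2$ independent uniform indices $i_j\in\{1,\dots,n\}$ and independent copies $\xi_j$ of $\xi$. Independently, select a scale $\nu\in\{1,2,4,\dots,J\}$ with probability $p_\nu=\nu^2/(2J^2\Lambda)$, and set

$$w\cdot v=\frac1\nu\sum_{j=1}^{J^2}\xi_jv_{i_j}.$$

With the remaining probability, set $w=0$. Then $\mathbb E(w\cdot v)^2=\|v\|^2/8$. By the law of large numbers, $\Pr(\|W^L\|>1/2)\to0$ as $n_L\to\infty$. Draw $b^L$ uniformly and define $a_t^L$ as before.

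Fix one output coordinate, with rules $Q_t$, bias $b$ and $G_t=w\cdot d_t^{L-1}$. Up to a term independent of $b$, its total error is $\sum_t[Q_t(b+G_t)-(b+G_t)]$. Let $c_t(k)$ be the Fourier coefficients of $Q_t(x)-x$. By Parseval's identity, the variance of the total error over $b$ is

$$V=\sum_{k\ne0}\Big|\sum_tc_t(k)e^{2\pi ikG_t}\Big|^2\le T^2.$$

Group the steps into classes $S$ according to the values of $q_t^{L-1}$ at the sampled indices, and put $c_S=\sum_{t\in S}c_t$. For $|k|\ge\nu$, Eq. (6) shows that $\mathbb E_\xi e^{2\pi ik(G_s-G_t)}$ equals one within a class and zero between classes. Also, $\sum_{\nu\le|k|}p_\nu\ge\min(k^2,J^2)/(8J^2\Lambda)$. Therefore

$$\mathbb E_{\nu,\xi}V\ge\frac1{8\Lambda}\sum_S\sum_{k\ne0}\frac{\min(k^2,J^2)}{J^2}|c_S(k)|^2.\tag{7}$$

On $\mathcal E$, a distant pair shares a class with probability at most $\exp(-J^2\theta^2/72^2)\le1/(2T^2)$. With probability at least $1/2$, no distant pair does, and every class has $|S|\le2/\theta\le J/2$.

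For such a class, consider the integer

$$\sum_{t\in S}\big(Q_t(b+1/J)-Q_t(b)\big).$$

Its mean over $b$ is $\mu=|S|/J\le1/2$, so its variance is at least $\mu-\mu^2\ge|S|/(2J)$. By Parseval's identity, the same variance equals

$$\sum_{k\ne0}|e^{2\pi ik/J}-1|^2|c_S(k)|^2\le4\pi^2\sum_{k\ne0}\frac{\min(k^2,J^2)}{J^2}|c_S(k)|^2.$$

Summing over classes in Eq. (7) gives $\mathbb E_{\nu,\xi}V\ge T/(64\pi^2\Lambda J)$. Hence $\mathbb E[\mathbf 1_{\mathcal E}V]\ge T/(256\pi^2\Lambda J)$.

The validity of the instance does not depend on $b^L$. Since $V\le T^2$, excluding the event $\|W^L\|>1/2$ costs an amount that tends to zero as $n_L\to\infty$, uniformly over the rules. Averaging over output coordinates and rules yields

$$\mathcal R_{\rm all}^2\ge\frac1{256\pi^2\Lambda JT}.$$

Since $\Lambda=O(\kappa)$ and $J=O(\sqrt\kappa/\theta)$, this proves the lower bound in Theorem 2. ∎

## C CONVERGENCE OF THE STRATIFIED SCHEMES

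### C.1 BLOCKS AND STABILITY

Both schemes use a seed $U=(U^1,\dots,U^L)$ with independent components. The component $U^\ell$ selects one rule for the whole of layer $\ell$, with $\mathbb EQ(x)=x$ for every $x$. Write $F_t(U)$ for the resulting noise $z_t$. Assumption 1 gives $\mathbb EF_t(U)=0$.

Express the law of $U$ as the average of $M$ laws $\mu_1,\dots,\mu_M$, called *strata*. In each block of $M$ steps, assign the strata to the steps by a uniform permutation, and draw the seeds $U_t$ independently from their strata. Different blocks are independent, and the last may be truncated.

**Lemma 4.** *If $\mathbb Eg_t(U)=0$ for all steps $t$ of a block, then $\mathbb E\|\sum_tg_t(U_t)\|^2\le2\sum_t\mathbb E\|g_t(U)\|^2$.*

*Proof.* Let $g_{t,j}$ be the mean of $g_t$ under $\mu_j$, so that $\sum_jg_{t,j}=0$. For $s\ne t$,

$$\mathbb E\langle g_s(U_s),g_t(U_t)\rangle=-\frac{\sum_j\langle g_{s,j},g_{t,j}\rangle}{M(M-1)}\le\frac{\mathbb E\|g_s(U)\|^2+\mathbb E\|g_t(U)\|^2}{2(M-1)}.$$

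Sum over ordered pairs and add the diagonal terms. ∎

Let $s$ be the first step of a complete block, and split $F_t=F_s+(F_t-F_s)$. Each stratum is used once, so

$$\Big\|\sum_{t\in\text{block}}z_t\Big\|_{L^2}\le\Big(\sum_j\operatorname{Var}_{\mu_j}F_s\Big)^{1/2}+\Big(2\sum_{t\in\text{block}}\mathbb E\|F_t(U)-F_s(U)\|^2\Big)^{1/2},\tag{8}$$

where $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. By Lemma 4 and Eq. (2), the sum over an incomplete block has mean square at most $8M$. Mean squares add across blocks.

**Lemma 5.** *Let $0<r_L\le1$, $r_{\ell-1}=r_\ell^2$ and $A\ge1$. Run the network at steps $s,t$ with $|s-t|/N\le r_1$. Suppose that the pairs of rules $(Q,Q')$ used by the two runs are independent across layers, and that in layer $\ell$, for all $x,x'$,*

$$\mathbb E\big(Q(x)-Q'(x')\big)^2\le3A|x-x'|+2|x-x'|^2+2r_\ell.\tag{9}$$

*Then the two output noises are within $10A\sqrt{r_L}$ of each other in $L^2$.*

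*Proof.* Let $X_\ell$ and $D_\ell$ be the $L^2$ distances between the runs before and after rounding in layer $\ell$, with $D_0=0$. Assumptions 1–3 and Eq. (2) give

$$X_\ell\le\min\{3,\ 4r_1+\tfrac12D_{\ell-1}\}.$$

By Eq. (9), $D_\ell^2\le3AX_\ell+2X_\ell^2+2r_\ell\le9AX_\ell+2r_\ell$. If $D_{\ell-1}\le9Ar_\ell$, then $X_\ell\le8.5Ar_\ell$, and so $D_\ell\le9A\sqrt{r_\ell}$. This closes the induction. Subtracting the full-precision outputs adds at most $r_1\le\sqrt{r_L}$. ∎

### C.2 PROOF OF THE UPPER BOUND IN THEOREM 1

Use the boxes of Sec. 4.1 as strata, with sides $r_\ell=m^{-2^{L-\ell}}$. Since $M/r_1=m^{3\cdot2^{L-1}-1}\le N$, steps in the same block satisfy $|s-t|/N\le r_1$. Also $M\le T/m$.

For a uniform dither $u$,

$$\mathbb E(\lfloor x+u\rfloor-\lfloor x'+u\rfloor)^2\le|x-x'|+|x-x'|^2.$$

If $u'$ is redrawn within the interval of length $r_\ell$ containing $u$, then $\mathbb E(\lfloor x'+u\rfloor-\lfloor x'+u'\rfloor)^2\le r_\ell$, because at most one interval contains a jump. Thus Eq. (9) holds with $A=1$, both for identical seeds and for two independent seeds from one uniformly chosen box.

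By Lemma 5, the two terms in Eq. (8) are at most $\sqrt{50M/m}$ and $\sqrt{200M/m}$. A complete block has mean square at most $450M/m$. Since $m\ge1/(2\eta)$, every partial sum has mean square at most

$$450\,T/m+8M\le916\,\eta T\le31^2\eta T.\qquad∎$$

### C.3 PROOF OF THE UPPER BOUND IN THEOREM 2

Put $M=\lfloor1/\theta\rfloor$ and $r_\ell=M^{-2^{L-\ell}}$, so that $1/T\le M/N\le r_1$. Draw the thresholds in Eq. (3) independently for each layer and block, and hold them fixed within the block. The seed is the vector of $L$ digit indices.

We first verify Eq. (9) with $A=\kappa$ for $Q=Q'$, averaging over both the thresholds and the index $j$. Let $\Delta=x'-x\ge0$.

If $\lfloor x\rfloor<\lfloor x'\rfloor$, then $Q(x')-Q(x)$ lies in $[0,\Delta+2]$ and has mean $\Delta$. Its mean square is at most $\Delta^2+2\Delta$.

Suppose instead that $\lfloor x\rfloor=\lfloor x'\rfloor$. If the first $i-1$ digits agree, the remainders differ by $(3/2)^{i-1}\Delta$. The first disagreement therefore occurs at digit $i$ with probability at most $3(3/2)^{i-1}\Delta$. It can affect the output only if $j\ge i$, which has probability $(2/3)^{i-1}$. Hence

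$$\mathbb E(Q(x)-Q(x'))^2\le3\kappa\Delta+(2/3)^\kappa\le3\kappa\Delta+r_\ell.$$

By Lemma 5, the second term in Eq. (8) has root mean square at most $10\sqrt2\,\kappa$ over the thresholds.

To define the strata, lay out the possible seeds as consecutive subintervals of $[0,1)$, with lengths equal to their probabilities. Place the seeds in $\{1,\dots,\kappa\}^L$ first. The rest have total length at most $L(2/3)^\kappa\le L/M$. Now cut $[0,1)$ into $M$ equal strata. The seed is constant on all but at most $\kappa^L+L\le2\kappa^L$ of them. By Eq. (2), the first term in Eq. (8) is at most $\sqrt{8\kappa^L}$.

Apply Eq. (8) conditionally on the thresholds, and then average over them. For $L\ge2$, the sum over a complete block has $L^2$ norm at most $17\kappa^{L/2}$. Since $M^2\le T$ and $M\ge1/(2\theta)$, every partial sum has mean square at most

$$289\,\kappa^LT/M+8M\le594\,\kappa^L\theta T\le25^2\kappa^L\theta T.\qquad∎$$

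## D LIMITATIONS

The upper bounds concern noise evaluated along the full-precision trajectory. They do not cover the second-order bias of nonlinear layers, or the effect of earlier errors on later rounding decisions through the latent. The grid is uniform and unbounded, so changes of floating-point exponent and overflow are not modeled. Weights are exact, and our results do not address DD's stochastic weights.

The lower bounds use wide random networks, and the one in Theorem 2 needs a last layer much wider than the others. A particular trained model may be easier. Finally, the constants are not optimized and we ran no experiments. The theorems determine convergence rates, and leave room for useful constant-factor gains at practical step counts.
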